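# Every countable partial order lies between two Lambek types

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the order that derivability induces on Lambek types. Foret and Le Nir found an infinite descending chain in this order and used it to prove that rigid grammars are not learnable.

We show that the order is universal: every countable partial order embeds between two fixed types, using at most six primitive types. This holds for the Lambek calculus with both divisions, for a single division when empty sequences are allowed, for the non-associative calculus with both divisions and product, and for pregroups. With thirteen primitive types it also holds for the implicational fragment of multiplicative linear logic.

Without products and empty sequences, the situation changes if we keep only one division or bound the order of types. Only finitely many types then lie between two given ones. For one division, or an order bound of at least 3, the partial orders that embed are exactly the countable ones with finite intervals. For one division with product and without empty sequences, we exhibit an infinite interval and leave universality open.

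## 1 Introduction

A Lambek grammar (Lambek, 1958) keeps all its information in the types of its words. A derivable sequent $A\vdash B$ says that an expression of type $A$ can be used wherever one of type $B$ can. Derivability therefore orders the hypotheses that a learner may form about a word.

Rigid classical categorial grammars are learnable from strings in the model of Gold (1967), as shown by Kanazawa (1998). Foret and Le Nir (2002a) proved that rigid Lambek grammars are not. Their proof rests on a fact about the order, which they single out in their conclusion: alternating the tautologies $p/p$ and $q/q$ gives a strictly descending chain $\dots\vdash D_2\vdash D_1\vdash D_0$. Similar constructions followed for other variants (Foret and Le Nir, 2002b; Béchet and Foret, 2003).

The languages of rigid grammars have since become well understood. With both divisions and a compound goal type, they include all context-free languages without the empty word (Safiullin, 2007; Kuznetsov, 2021). Less is known about the order. Pentus (1994) described its connected components by means of the free group, but that description says nothing about the inside of a component.

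We ask which partial orders occur among Lambek types, and which occur between two given types. The second question concerns the categories available to a phrase whose content and context are both known. Such a phrase has only finitely many readings (van Benthem, 1991), so one might expect finitely many categories. We prove that this is so for one division without products or empty sequences. In the other product-free fragments, and in the full calculi, the categories between two suitable types contain a copy of every countable partial order.

Universality is known for free lattices (Crawley and Dean, 1959) and for the homomorphism order of graphs (see Hubička and Nešetřil, 2005). Those orders have meets and joins, whereas our calculi have no additive connectives. To our knowledge, even a dense chain of Lambek types has not been exhibited before.

Section 2 fixes notation and proves four lemmas. Section 3 treats one division with empty sequences, and then the commutative case. Section 4 removes empty sequences and associativity. Section 5 deals with finite intervals and draws a consequence for learning. Section 6 collects the results.

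## 2 Background

### 2.1 Calculi and intervals

**Calculi.** Types are built from countably many primitive types with $/$, $\backslash$ and $\bullet$. We write $\mathrm L$ for the Lambek calculus, in which antecedents are non-empty, and $\mathrm L_\emptyset$ for the version that allows the empty sequence $\Lambda$. Both admit cut, and have cut-free derivations with primitive axioms. Fragments are named by their connectives, as in $\mathrm L(/)$. The non-associative calculus $\mathrm{NL}$ (Lambek, 1961) is the least preorder on types such that
$$A\vdash C/B\iff A\bullet B\vdash C\iff B\vdash A\backslash C .$$

**Order.** For product-free types, $o(p)=0$ and $o(X/D)=o(D\backslash X)=\max(o(X),o(D)+1)$.

**Sequences.** We write $X/(B_1,\dots,B_k)$ for $(X/B_k)/\dots/B_1$, and $X/\Lambda$ for $X$. Every type with only $/$ has the form $p/\Theta$, and $p$ is its *head*.

We write $\Gamma\preccurlyeq(B_1,\dots,B_k)$ when $\Gamma$ splits into consecutive blocks $\Gamma_1,\dots,\Gamma_k$ with $\Gamma_i\vdash B_i$. This is a preorder. If $\Gamma\preccurlyeq\Delta$, then $X/\Delta,\Gamma\vdash X$ and $X/\Delta\vdash X/\Gamma$. In the fragments with only $/$, cut elimination gives the standard rules
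$$\Gamma\vdash p/\Delta\iff\Gamma,\Delta\vdash p,\qquad\quad \Gamma\vdash p\iff \Gamma=(p/\Theta,\Gamma')\text{ with }\Gamma'\preccurlyeq\Theta, \tag{1}$$
where $\Gamma$ is non-empty in the case of $\mathrm L$.

**Intervals.** The interval $[A,B]$ is the set of types $C$ with $A\vdash C\vdash B$. An *embedding* of a poset $P$ is a map $v$ such that $e\le e'$ iff $v(e)\vdash v(e')$. An interval is *universal* if every countable poset embeds in it.

**The alternating sequences.** Let $A_0=\Lambda$. Obtain $A_{i+1}$ from $A_i$ by prefixing $p/p$ if $i$ is even and $q/q$ if $i$ is odd. In $\mathrm L_\emptyset$ we have $A_i\preccurlyeq A_{i+1}$. The chain of Foret and Le Nir is $D_n=S/A_{2n}$.

### 2.2 Pregroup models

We refute sequents in free pregroups (Lambek, 1999).

**Words.** Fix a poset of primitive types. A *letter* is $x^{(n)}$ with $x$ primitive and $n\in\mathbb Z$, and $x=x^{(0)}$. A letter is even or odd as $n$ is. The empty word is $1$. The adjoint $U^r$ reverses the word $U$ and adds 1 to each exponent; $U^l$ reverses it and subtracts 1. Both are order-reversing bijections. We write $U^{(n)}$ for the iterated adjoint.

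**Linkings.** A letter $x^{(n)}$ may be *linked* to a letter $y^{(n+1)}$ on its right if either $n$ is even and $x\le y$, or $n$ is odd and $y\le x$. A *linking* of a word is a non-crossing perfect matching by links. We use two consequences of Lambek's switching lemma.

- $U\le V$ iff $UV^r$ has a linking.
- Over a discrete poset, if $U\le V$, then $U$ reduces by deleting factors $x^{(n)}x^{(n+1)}$ to a word from which $V$ arises by insertions.

Over a discrete poset, erasing all the letters on some primitive preserves $\le$.

**Translation.** Put $[X\bullet Y]=[X][Y]$, $[X/Y]=[X][Y]^l$ and $[Y\backslash X]=[Y]^r[X]$, and extend this to sequences by concatenation. A calculus is *pregroup-sound* if $A\vdash B$ implies $[A]\le[B]$ over the discrete poset. The calculi $\mathrm{NL}$, $\mathrm L$ and $\mathrm L_\emptyset$ are pregroup-sound. The translation also respects postulates $x\vdash y$ between primitives with $x\le y$.

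**Counts.** The *count* of a word on a set of primitives is the number of its even letters on that set minus the number of its odd ones (van Benthem, 1991). Comparable words have the same total count.

**Lemma 1 (Separation).** *Let the primitives form a finite chain, cut into consecutive segments. If a word has count zero on each segment, then no linking of it joins two different segments.*

*Consequently, if $U\le V$ and these words have equal counts on each segment, the inequality also holds between their restrictions to each segment.*

**Proof.** Every link joins an even letter on some $x$ to an odd letter on some $y\ge x$. So the even letters of the top segment are linked to odd letters of that segment, and they use up all of them. Remove these letters and repeat. For the consequence, restrict a linking of $UV^r$. ∎

The next lemma says that two delimiters make any chain of words behave like a chain of primitives. Delimiters of this kind recall the sentinels of Safiullin (2007) and the encodings of primitive types of Métayer (1999).

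**Lemma 2 (Coding).** *Let $a$ and $c$ be letters on two distinct primitives. Let $V_0,\dots,V_m$ be words that avoid these primitives, with $V_i\le V_j$ iff $i\le j$. Assume one of the following:*

- *the poset of primitives is discrete;*
- *it is a finite chain, and each of the two primitives lies above or below all the primitives of the $V_j$.*

*Let $h$ be the substitution $z_j\mapsto aV_jc$ on words over a chain $z_0<\dots<z_m$. If $U$ and $U'$ have the same total count, then $h(U)\le h(U')$ implies $U\le U'$.*

**Proof.** Take a linking of $h(UU'^r)$. Each letter $z_j^{(n)}$ of $UU'^r$ gives a *block*. The block is $a^{(n)}V_j^{(n)}c^{(n)}$ for even $n$, and $c^{(n)}V_j^{(n)}a^{(n)}$ for odd $n$.

Letters from $a$ are linked only to each other, and so are letters from $c$. This is clear in the discrete case. In the chain case it follows from Lemma 1: the $V_j$ all have the same total count, and there are as many even blocks as odd ones.

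Number the blocks from left to right, with exponents $n_1,n_2,\dots$. Two blocks whose ends are linked have exponents differing by 1, so such a link joins a right end to a left end. Let $g(i)$ be the block whose left end is linked to the right end of block $i$. Then $g$ is a permutation without fixed points, and
$$n_{g(i)}=n_i+1\ \text{ if } g(i)>i,\qquad n_{g(i)}=n_i-1\ \text{ if } g(i)<i .$$

Let $i$ be the least element of a cycle of $g$. Follow $i<g(i)<\dots<k$ up to the first $k$ with $g(k)<k$. The left ends of the blocks $i+1,\dots,k$ are either used or covered by the links just followed. Hence $g(k)\le i$, and so $g(k)=i$. This gives $n_k=n_i+1$, which forces $k=g(i)$.

Thus the blocks come in pairs, each pair joined by two nested links. Suppose a pair comes from $z_j^{(n)}$ and $z_{j'}^{(n+1)}$. The letters between its two links are those of $V_j^{(n)}$ and $V_{j'}^{(n+1)}$, and they must be linked among themselves. Therefore $V_j^{(n)}\le V_{j'}^{(n)}$. This means $j\le j'$ for even $n$, and $j'\le j$ for odd $n$. So the pairs form a linking of $UU'^r$. ∎

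**Lemma 3 (Two chains).**

(a) *Over the discrete poset, $[A_i]\le[A_j]$ iff $i\le j$.*

(b) *If $x<y$, then $x<yy^lx<yx^lx<y$, all three inequalities being strict. Hence a chain of $k$ primitives refines to a strictly increasing chain of $3k-2$ words.*

**Proof.** (a) The word $[A_i]$ is an alternating product of factors $pp^l$ and $qq^l$. It has no factor $x^{(n)}x^{(n+1)}$, so it is below no shorter word.

(b) The inequalities follow from $1\le yy^l$, $y^l\le x^l$ and $x^lx\le1$. Their converses would need linkings of
$$y\,y^{l}x\,x^r,\qquad y\,x^lx\,x^ry\,y^r,\qquad y\,x^rx\,y^r .$$
In the first word, the first letter has no possible partner. The second has two even letters on $y$ and only one odd letter on $y$. In the third, the first letter can only be linked to the last, and $x^rx$ cannot be linked. ∎

### 2.3 Universal orders

A bounded order with at least two elements is universal as soon as it contains its own square. We need this for two preorders at once. The proof is a variant of the element-by-element representations by binary words of Hubička and Nešetřil (2005).

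**Lemma 4 (Squares).** *Let $I$ carry two preorders $\preccurlyeq$ and $\sqsubseteq$, the first contained in the second. Suppose that:*

- *there are $\bot,\top\in I$ with $\bot\preccurlyeq x\preccurlyeq\top$ for all $x$, and $\top\not\sqsubseteq\bot$;*
- *there is a $\preccurlyeq$-monotone map $f:I\times I\to I$ such that $f(x,y)\sqsubseteq f(x',y')$ implies $x\sqsubseteq x'$ and $y\sqsubseteq y'$.*

*Then every countable poset has a map $v$ into $I$ with*
$$e\le e'\ \Rightarrow\ v(e)\preccurlyeq v(e'),\qquad v(e)\sqsubseteq v(e')\ \Rightarrow\ e\le e' .$$

**Proof.** Enumerate the poset as $e_0,e_1,\dots$. For $e=e_n$, define $v_i(e)=f(\lambda_i(e),\rho_i(e))$ for $i=n,n-1,\dots,0$, where
$$\lambda_i(e)=\begin{cases}\bot&\text{if }e\le e_i\\ v_{i+1}(e)&\text{otherwise,}\end{cases}\qquad \rho_i(e)=\begin{cases}\top&\text{if }e_i\le e\\ v_{i+1}(e)&\text{otherwise.}\end{cases}$$
There is no recursive call at $i=n$. Put $v=v_0$.

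Let $e\le e'$. Either $\lambda_i(e)=\bot$, or both $\lambda_i(e)$ and $\lambda_i(e')$ are recursive calls. Either $\rho_i(e')=\top$, or both $\rho_i(e)$ and $\rho_i(e')$ are recursive calls. Downward induction gives $v_i(e)\preccurlyeq v_i(e')$ whenever both are defined.

Now suppose $e\not\le e'$ and $v(e)\sqsubseteq v(e')$. We show that for every $i$ there is an inequality $\alpha\sqsubseteq\beta$ in which $\alpha$ is $\top$ or $v_i(e)$, and $\beta$ is $\bot$ or $v_i(e')$. Given one for $i$, we may replace $\top$ by $f(\top,\top)$ and $\bot$ by $f(\bot,\bot)$, and then compare arguments.

- If $e\le e_i$, compare the second arguments. Here $e_i\not\le e'$, so the right side does not become $\top$.
- Otherwise compare the first arguments. The left side does not become $\bot$.

This gives an inequality for $i+1$. Once $i$ exceeds the indices of $e$ and $e'$, it reads $\top\sqsubseteq\bot$, a contradiction. ∎

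## 3 Universal intervals for $\mathrm L_\emptyset$

### 3.1 Construction overview

**Definition.** Let $p,q,r,t,S$ be distinct primitives. For $0\le i\le10$, put $B_i=t/(r/A_i)$. Then $B_0\vdash B_1\vdash\dots\vdash B_{10}$.

**Proposition 1 (One division).** *The interval $[\,S/(B_{10}/B_0),\ S\,]$ is universal in $\mathrm L_\emptyset(/)$ and in every pregroup-sound extension of it. The embeddings use only $p,q,r,t,S$.*

**Key points.** Suppose that we have a chain of eleven primitive types. Its eight elements $x_1,\dots,x_8$ refine to a chain of twenty-two sequences. Its other three elements serve to wrap these sequences, so that they behave like twenty-two new primitives. We thus obtain two copies of the chain we started from, and Lemma 4 applies. Finally, the types $B_i$ stand in for the original eleven primitives.

### 3.2 Corollaries

- The interval contains a dense chain, every countable ordinal and an infinite antichain.
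- The embedding of a decidable partial order on $\mathbb N$ is computable, since all the constructions are explicit.
- Kuznetsov (2009) gives a substitution that preserves and reflects derivability in one-division $\mathrm L_\emptyset$ and replaces finitely many primitives by types over a single one. So $\mathrm L_\emptyset(/)$ has a universal interval with one primitive type.

### 3.3 Details of proofs

We first work in $\mathrm L_\emptyset(/)$ over primitives $x_0<\dots<x_{10}$, with cut and the postulates $x_i\vdash x_{i+1}$. Let
$$I=\{\Gamma:\ \Lambda\preccurlyeq\Gamma\preccurlyeq(x_{10}/x_0)\},\qquad \bot=\Lambda,\qquad\top=(x_{10}/x_0).$$
Write $\Gamma\sqsubseteq\Delta$ when $[\Gamma]\le[\Delta]$ over this chain. Members of $I$ have total count zero. Also $\top\not\sqsubseteq\bot$, because $x_{10}x_0^l$ has no linking.

**A longer chain.** For consecutive $x<y$ among $x_1,\dots,x_8$ we have
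$$(x)\preccurlyeq(y/y,\,x)\preccurlyeq(y/x,\,x)\preccurlyeq(y). \tag{2}$$
This gives sequences $W_0\preccurlyeq\dots\preccurlyeq W_{21}$, whose translations increase strictly by Lemma 3(b). Put
$$y_j=x_{10}/(x_9/W_j,\ x_0)\qquad(0\le j\le21).$$
These types have three properties.

- We have $y_j\vdash y_{j+1}$, since $W_j$ occurs under two divisions.
- We have $\Lambda\vdash y_j$. Indeed $(x_0)\preccurlyeq W_j$, so $x_9/W_j,\,x_0\vdash x_9\vdash x_{10}$.
- We have $y_j\vdash x_{10}/x_0$. Indeed $W_j\vdash x_9$, so $\Lambda\vdash x_9/W_j$.

**The map $f$.** Let $\sigma_0$ substitute $y_i$ for $x_i$, and let $\sigma_1$ substitute $y_{11+i}$ for $x_i$. Both preserve the postulates, and hence preserve $\preccurlyeq$. Define
$$f(\Gamma,\Delta)=(\sigma_1\Gamma,\ \sigma_0\Delta).$$
This map is monotone. Its values lie in $I$, because
$$\Lambda\preccurlyeq f(\Gamma,\Delta)\preccurlyeq(y_{21}/y_{11},\ y_{10}/y_0)\vdash y_{21}\vdash x_{10}/x_0 .$$
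The third step uses $\Lambda\vdash y_0$ and $y_{10}\vdash y_{11}$.

**Proof that $f$ reflects $\sqsubseteq$.** We have $[y_j]=x_{10}\,V_j\,x_9^l$ with $V_j=x_0^l[W_j]^{ll}$. Lemma 1 separates $x_0$ from $x_1,\dots,x_8$, so $V_i\le V_j$ iff $i\le j$. Hence Lemma 2 applies.

It turns $f(\Gamma,\Delta)\sqsubseteq f(\Gamma',\Delta')$ into an inequality
$$U_1U_0\le U_1'U_0'$$
over $z_0<\dots<z_{21}$. Here $U_1,U_1'$ are $[\Gamma],[\Gamma']$ written over $z_{11},\dots,z_{21}$, and $U_0,U_0'$ are $[\Delta],[\Delta']$ written over $z_0,\dots,z_{10}$. All four words have count zero. Lemma 1 therefore gives $\Gamma\sqsubseteq\Gamma'$ and $\Delta\sqsubseteq\Delta'$.

**Proof of Proposition 1.** Given a countable poset $P$, let $v$ be the map that Lemma 4 provides for the dual of $P$. Let $\beta$ substitute $B_i$ for $x_i$. This makes the postulates derivable in the pure calculus. Put
$$C_e=S/\beta v(e).$$
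These types lie in the stated interval, and $e\le e'$ implies $C_e\vdash C_{e'}$.

Conversely, suppose $[C_e]\le[C_{e'}]$. Erasing $S$ gives $[\beta v(e')]\le[\beta v(e)]$. Now $[B_i]=t\,[A_i]^{ll}\,r^l$, so Lemmas 3(a) and 2 give $v(e')\sqsubseteq v(e)$. Hence $e\le e'$. ∎

### 3.4 The commutative case

Adding exchange to $\mathrm L_\emptyset(/)$ gives the logic $\mathrm{BCI}$. Multiplicative linear logic $\mathrm{MLL}$ is conservative over it (Schellinx, 1991).

**Proposition 2 (Linear logic).** *$\mathrm{BCI}$, and hence $\mathrm{MLL}$, has a universal interval. The embeddings use thirteen primitive types.*

**Proof.** Exchange destroys alternation. We therefore replace $A_i$ by $(p_1/p_1,\dots,p_i/p_i)$ and keep the rest of the construction. Now $\Gamma\sqsubseteq\Delta$ will mean that the multiset $\Gamma$ can be partitioned into blocks deriving the members of $\Delta$, in $\mathrm{BCI}$ with the relevant postulates. Only the non-derivability arguments need new proofs.

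The second rule of (1) takes the following form: $\Gamma\vdash y$ iff $\Gamma$ has a *principal* member $x/\Theta$, with $x\le y$, such that the rest of $\Gamma$ is $\sqsubseteq\Theta$. Call a set of primitives *isolated* if none of its members is comparable with a primitive outside it. We use two facts.

(i) Under the count hypothesis of Lemma 1, the postulates between different segments may be dropped. Indeed, an axiom $x\vdash y$ of a cut-free derivation joins an even letter on $x$ to an odd letter on $y\ge x$, so the proof of that lemma applies.

(ii) Suppose $\Gamma_1,\Gamma_2\sqsubseteq\Delta$, where $\Gamma_1$ and $\Delta$ are built over an isolated set and the heads of $\Gamma_2$ lie outside it. Then $\Gamma_2$ is empty. This follows by induction, since no member of $\Gamma_2$ can ever be principal.

*The two chains remain strict.* For the new $A_i$, apply (ii). For (2), consider the three converses.

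- The sequent $y/y,x\vdash x$ fails, since $x$ would be principal and has no arguments.
- The relation $(y/x,x)\sqsubseteq(y/y,x)$ fails, since it has two even letters on $y$ and one odd one.
- The relation $(y)\sqsubseteq(y/x,x)$ fails, since no block derives $x$.

*The coding remains faithful.* Let $\Omega$ be empty or a single primitive. Assume that $t$, $u$ and the primitive in $\Omega$ are distinct, and that each is isolated. Let $V_0,\dots,V_m$ be sequences over the other primitives, with $V_i\sqsubseteq V_j$ only if $i\le j$. Put $h(z_j)=t/(u/V_j,\ \Omega)$. We claim that $h\Gamma\vdash hA$ implies $\Gamma\vdash A$ over the chain $z_0<\dots<z_m$.

We argue by induction on size, and may take $A=z_j$. Then
$$h\Gamma,\ u/V_j,\ \Omega\vdash t .$$
The principal type is some $h(z_i/\Delta)=t/(h\Delta,\ u/V_i,\ \Omega)$. The block for $\Omega$ must be $\Omega$ itself. The block for $u/V_i$ must contain $u/V_j$, which is the only available type with head $u$. Its other members $\Gamma_2$ satisfy $\Gamma_2,V_i\sqsubseteq V_j$. By (ii), $\Gamma_2$ is empty, and so $i\le j$. The remaining members of $h\Gamma$ are $\sqsubseteq h\Delta$. The induction hypothesis now proves the claim.

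*Conclusion.* Suppose $f(\Gamma,\Delta)\sqsubseteq f(\Gamma',\Delta')$. By (i) we may isolate $x_0$, $x_9$ and $x_{10}$. The claim then replaces each $y_j$ by $z_j$. Next, (i) and (ii) separate the two halves of the chain $z_0<\dots<z_{21}$, giving $\Gamma\sqsubseteq\Gamma'$ and $\Delta\sqsubseteq\Delta'$. Clearly $\top\not\sqsubseteq\bot$, so Lemma 4 applies.

Finally, $C_e\vdash C_{e'}$ gives $\beta v(e')\sqsubseteq\beta v(e)$. The claim, with $u=r$ and $\Omega$ empty, gives $v(e')\sqsubseteq v(e)$. ∎

## 4 Universal intervals for $\mathrm L$ and $\mathrm{NL}$

**Key points.** Without empty sequences there are no tautologies to insert. We use instead a three-place operation that imitates the pregroup expression $XY^lZ$. Two auxiliary primitives $d$ and $s$ keep antecedents non-empty, and they are erased in the model. Write $\langle X\rangle$ for $[X]$ with $d$ and $s$ erased.

**Proposition 3 (Three-place operations).** *In a pregroup-sound calculus, let $\mathcal K$ be a set of types with an operation $M:\mathcal K^3\to\mathcal K$ such that:*

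(M1) *$M(X,Y,Z)$ is monotone in $X$ and $Z$, and antitone in $Y$;*

(M2) *$Z\vdash Y\vdash X$ implies $Z\vdash M(X,Y,Z)\vdash X$;*

(M3) *$\langle M(X,Y,Z)\rangle=\langle X\rangle\langle Y\rangle^l\langle Z\rangle$.*

*Let $E_0\vdash\dots\vdash E_8$ be members of $\mathcal K$ whose words $\langle E_i\rangle=aV_ic$ satisfy the hypotheses of Lemma 2 over the discrete poset. Then $[E_0,E_8]$ is universal, and it remains so in every pregroup-sound extension.*

**Proof.** Consider formal terms built from $x_0,\dots,x_8$ with a three-place symbol $m$. Let $\preccurlyeq$ be the least preorder that contains $x_i\preccurlyeq x_{i+1}$ and satisfies (M1) and (M2). Substituting a $\preccurlyeq$-increasing sequence of terms for the $x_i$ preserves $\preccurlyeq$.

Reading $m(X,Y,Z)$ as $XY^lZ$ gives each term $T$ a word $[T]$ of total count 1 over the chain $x_0<\dots<x_8$. Let $\sqsubseteq$ compare these words. It contains $\preccurlyeq$, since $XY^lZ$ satisfies (M1) and (M2). Let $I$ be the set of terms between $\bot=x_0$ and $\top=x_8$. Clearly $\top\not\sqsubseteq\bot$.

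For consecutive $x<y$ among $x_1,\dots,x_7$ we have
$$x\preccurlyeq m(y,y,x)\preccurlyeq m(y,x,x)\preccurlyeq y .$$
This gives terms $W_0\preccurlyeq\dots\preccurlyeq W_{18}$, whose words increase strictly by Lemma 3(b). Put $y_j=m(x_8,W_{18-j},x_0)$. The $y_j$ form an increasing sequence in $I$. Let $\sigma_0$ substitute $y_i$ for $x_i$, let $\sigma_1$ substitute $y_{10+i}$ for $x_i$, and define
$$f(T,U)=m(\sigma_1T,\ y_9,\ \sigma_0U).$$
This map is monotone. Since $y_0\preccurlyeq\sigma_0U\preccurlyeq y_9\preccurlyeq\sigma_1T\preccurlyeq y_{18}$, its values lie in $I$ by (M2).

Suppose $f(T,U)\sqsubseteq f(T',U')$. As $[y_j]=x_8[W_{18-j}]^lx_0$, Lemma 2 lets us replace each $y_j$ by a primitive $z_j$. Apply Lemma 1 to the segments $\{z_0,\dots,z_8\}$, $\{z_9\}$ and $\{z_{10},\dots,z_{18}\}$. The two sides have equal counts on them, namely $1$, $-1$ and $1$. We obtain $T\sqsubseteq T'$ and $U\sqsubseteq U'$. So Lemma 4 provides a map $v$ from any countable poset into $I$.

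Let $C_e$ be the value of the term $v(e)$ when $x_i$ is read as $E_i$ and $m$ as $M$. By (M1) and (M2), $C_e$ lies in $[E_0,E_8]$, and $e\le e'$ implies $C_e\vdash C_{e'}$. Conversely, $[C_e]\le[C_{e'}]$ implies $\langle C_e\rangle\le\langle C_{e'}\rangle$. By (M3) and Lemma 2 this gives $v(e)\sqsubseteq v(e')$, and hence $e\le e'$. ∎

**Proposition 4 (No empty sequences).** *Each of $\mathrm L(\backslash,/)$ and $\mathrm{NL}$ has an interval that is universal in it and in all its pregroup-sound extensions. The embeddings use at most six primitive types.*

**Proof.** Define
$$X^\circ=X\bullet d\ \text{ in }\mathrm{NL},\qquad X^\circ=s/(d\backslash(X\backslash s))\ \text{ in }\mathrm L(\backslash,/),$$
and put $\overline X=X^\circ/d$. In both cases $\langle X^\circ\rangle=\langle\overline X\rangle=\langle X\rangle$, and
$$X\vdash\overline X,\qquad X\vdash\overline Y\ \Rightarrow\ X^\circ\vdash Y^\circ. \tag{3}$$
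In $\mathrm{NL}$, (3) is residuation. In $\mathrm L(\backslash,/)$, the first part follows from $X,\,d,\,d\backslash(X\backslash s)\vdash s$. For the second part, $X\vdash\overline Y$ gives $X,\,d,\,d\backslash(Y\backslash s)\vdash s$. Hence $d\backslash(Y\backslash s)\vdash d\backslash(X\backslash s)$, and so $X^\circ\vdash Y^\circ$.

By (3), the map $X\mapsto X^\circ$ is monotone and $X\mapsto\overline X$ is a closure operator. Let $\mathcal K$ consist of the types $\overline X$, and define
$$M(X,Y,Z)=\overline{X^\circ/(Z\backslash Y^\circ)} .$$
Conditions (M1) and (M3) are immediate. For (M2), let $Z\vdash Y\vdash X$. Type raising gives
$$Z\vdash Y^\circ/(Z\backslash Y^\circ)\vdash X^\circ/(Z\backslash Y^\circ)\vdash M(X,Y,Z).$$
From $Z\vdash Y^\circ/d$ we get $d\vdash Z\backslash Y^\circ$. So $X^\circ/(Z\backslash Y^\circ)\vdash\overline X$. Taking closures gives $M(X,Y,Z)\vdash X$, because $X$ is closed.

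It remains to supply the chain. Let $R_0=r$. Let $R_{i+1}$ be $p/(R_i\backslash p)$ for even $i$, and $q/(R_i\backslash q)$ for odd $i$. Then $R_i\vdash R_{i+1}$ and $[R_i]=[A_i]\,r$. The types $E_i=\overline{t\backslash R_i}$ increase, and $\langle E_i\rangle=t^r[A_i]\,r$. Lemma 3(a) and Proposition 3 complete the proof. ∎

**Note.** In $\mathrm L_\emptyset(\backslash,/)$ we may simply take $M(X,Y,Z)=X/(Z\backslash Y)$ and $E_i=(S/A_{8-i})/r$. So the interval $[D_4/r,\ S/r]$ of that calculus is universal. After division by one fresh primitive, the first four steps of the chain of Foret and Le Nir already enclose every countable poset.

## 5 Finite intervals for $\mathrm L$

### 5.1 Finitely many types fit a given position

A *slot* is a tuple $(\Gamma;\Pi;\Delta;B)$ with $\Pi$ non-empty. A type $C$ *fills* it if $\Pi\vdash C$ and $\Gamma,C,\Delta\vdash B$. Thus $[A,B]$ is the set of fillers of $(\Lambda;A;\Lambda;B)$. The *size* of a slot is its number of primitives and connectives, and $|\Gamma|$ is the length of $\Gamma$.

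**Proposition 5 (Finiteness).** *In $\mathrm L(/)$, every slot has finitely many fillers. In $\mathrm L(\backslash,/)$, every slot has finitely many fillers of order at most $k$, for each $k$. These sets can be computed.*

**Proof.** A primitive filler occurs in $\Pi$. Suppose $C=X/D$, and take a cut-free derivation of $\Gamma,C,\Delta\vdash B$ with primitive axioms. The displayed occurrence of $C$ is introduced by a step
$$\frac{\Theta\vdash D\qquad\Gamma',X,\Delta'\vdash B'}{\Gamma',C,\Theta,\Delta'\vdash B'}$$
with $\Theta$ non-empty. By cut, $\Pi,\Theta\vdash X$ and $\Gamma',\Pi,D,\Delta'\vdash B'$. Therefore
$$X\text{ fills }(\Gamma';\ \Pi,\Theta;\ \Delta';\ B'),\qquad D\text{ fills }(\Gamma',\Pi;\ \Theta;\ \Delta';\ B').$$
These slots use no new primitives. If the step is not the last one, both have smaller size than the given slot. If it is the last one, both have the same size as the given slot, with $\Gamma'=\Gamma$ and $\Delta=(\Theta,\Delta')$.

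In $\mathrm L(/)$, use lexicographic induction on $(\text{size},\ |\Pi|+|\Delta|,\ |\Delta|)$. Both new slots are smaller in this order.

In $\mathrm L(\backslash,/)$, use lexicographic induction on $(k,\ \text{size},\ |\Gamma|+|\Delta|)$. The measure decreases for $X$. It also decreases for $D$, whose order is at most $k-1$. The case $C=D\backslash X$ is symmetric.

There are finitely many slots of bounded size over the given primitives. So in each case we obtain a computable finite list of candidates, which can be tested for derivability. ∎

### 5.2 Finite intervals are the only restriction

**Proposition 6 (Converse).** *Every countable poset with finite intervals embeds in the types of $\mathrm L(/)$ of order at most 3, over countably many primitives.*

**Proof.** *Enumerating the poset.* Every finite subset has a finite convex hull. If $F\subsetneq H$ are finite convex sets, then some minimal or maximal element of $H$ lies outside $F$. Removing it from $H$ leaves a convex set. Hence we can pass from $F$ to $H$ one element at a time through convex sets. So the poset has an enumeration $e_0,e_1,\dots$ all of whose initial segments are convex.

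Each $e_n$ is then minimal or maximal in $\{e_0,\dots,e_n\}$. Call it *low* if it is minimal there, and *high* otherwise. Suppose $e_m<e_n$. If $m>n$, then $e_m$ is low; if $m<n$, then $e_n$ is high. In particular, no high element is below a low one.

Let $N_n$ be the set of $i\le n$ such that $e_i$ is comparable with $e_n$. These $e_i$ all lie above $e_n$ if it is low, and below it if it is high. Also $n\in N_n$. It follows that:

- for low $e_m$ and $e_n$, we have $e_m\le e_n$ iff $N_m\supseteq N_n$;
- for high $e_m$ and $e_n$, we have $e_m\le e_n$ iff $N_m\subseteq N_n$;
- for low $e_m$ and high $e_n$, we have $e_m\le e_n$ iff $N_m\cap N_n\ne\emptyset$.

In the last case the witness is $\min(m,n)$.

*Coding finite sets.* Take distinct primitives $c,g,S,x_0,x_1,\dots$. For a non-empty set $N=\{i_1<\dots<i_k\}$, put
$$\Psi_N=(c/x_{i_1},\ x_{i_1}/x_{i_2},\ \dots,\ x_{i_k}),\qquad T_i=(g/\Psi_{\{i\}},\ c/x_i,\ x_i/g),$$
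$$\Theta_N=(T_{i_1},\dots,T_{i_k},\ g),\qquad \Xi_N=(g/\Psi_N,\ c).$$
We have $T_i\vdash g/g$, so $T_i$ can be absorbed by a following type with head $g$. Segments that can be absorbed in this way also appear in the work of Safiullin (2007) and of Vishnikin and Okhotin (2025).

By (1), a block that derives a type begins with a type having the same head. This proves the "only if" directions of
$$\Psi_N\preccurlyeq\Psi_{N'}\iff N\supseteq N',\qquad \Theta_N\preccurlyeq\Theta_{N'}\iff N\supseteq N' .$$
The "if" directions follow by composition and by absorption. Consequently $\Xi_N\preccurlyeq\Xi_{N'}$ iff $N\subseteq N'$. Moreover $\Xi_N\preccurlyeq\Theta_{N'}$ never holds, since $\Xi_N$ is shorter and blocks are non-empty.

It remains to show that $\Theta_N\preccurlyeq\Xi_{N'}$ iff $N\cap N'\ne\emptyset$.

If $i\in N\cap N'$, cut $\Theta_N$ just after $g/\Psi_{\{i\}}$. The first block derives $g/\Psi_{\{i\}}$, and hence $g/\Psi_{N'}$. The second block derives $c$.

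Conversely, a block deriving $c$ must begin with $c/x_i$ for some $i\in N$. The first block then ends with $g/\Psi_{\{i\}}$ and derives $g/\Psi_{N'}$. Suppose $i\notin N'$. Translating this sequent and erasing every primitive except $x_i$ gives $x_i^lx_i^{ll}\le1$, which is false.

*The embedding.* Send a low $e_n$ to $\Theta_{N_n}$ and a high $e_n$ to $\Xi_{N_n}$. This embeds the poset in $\preccurlyeq$. By (1), $S/\Gamma\vdash S/\Delta$ iff $\Delta\preccurlyeq\Gamma$. So we apply the construction to the dual poset and then form the types $S/\Gamma$. They have order 3. ∎

### 5.3 Adding the product

**Proposition 7 (Product).** *$\mathrm L(/,\bullet)$ has an interval that contains an infinite strictly ascending chain.*

**Proof.** Let $x,y,d$ be primitives. Put $X=(x\bullet d)/d$, $K_0=y$ and $K_{n+1}=(K_n\bullet X)/x$.

Since $x\vdash X$, we have $K_n\vdash K_{n+1}$. Since $X,d\vdash x\bullet d$, induction gives $K_n,x,d\vdash y\bullet x\bullet d$. So the whole chain lies below $(y\bullet x\bullet d)/(x\bullet d)$.

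Clearly $K_1\nvdash K_0$. Suppose $K_{n+1}\vdash K_n$ with $n\ge1$. Then $K_{n+1},x\vdash K_{n-1}\bullet X$. Consider the last rule of a cut-free derivation.

- If it introduces the product, then $K_{n+1}\vdash K_{n-1}$.
- Otherwise it decomposes $K_{n+1}$, which yields $K_n,X\vdash K_{n-1}\bullet X$. Since $X\nvdash x$, a cut-free derivation of this sequent must end by introducing the product.

Either way $K_n\vdash K_{n-1}$. Descending to $n=1$ gives a contradiction. ∎

### 5.4 A consequence for learning

A rigid grammar assigns at most one type to each symbol of a finite alphabet. Its language consists of the strings whose types derive $S$. Fix a type $\tau_0(a)$ for each symbol $a$. Say that a rigid grammar $\tau$ is *above* $\tau_0$ if $\tau_0(a)\vdash\tau(a)$ wherever $\tau$ is defined.

**Proposition 8 (Learnability from lower bounds).** *In $\mathrm L(/)$, the rigid grammars above a given $\tau_0$ are learnable in the limit from sequences of strings. In $\mathrm L(\backslash,/)$, so are the rigid grammars above $\tau_0$ of order at most $k$, for each $k$.*

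**Proof.** The argument is that of finite thickness (Angluin, 1980). Suppose $uaw$ belongs to the language of $\tau$. By cut, $\tau(a)$ fills the slot $(\tau_0(u);\tau_0(a);\tau_0(w);S)$. So the first example containing $a$ leaves a computable finite list of candidates for $\tau(a)$.

At stage $n$, the learner lists in a fixed order the grammars built from these candidates for the symbols seen so far. Among those consistent with the data, it outputs the first that has the fewest sentences of length at most $n$.

Eventually the list is fixed and contains a correct grammar. Later still, every consistent grammar generates the target language or a superset of it. For large $n$, each proper superset has more sentences of length at most $n$. The learner therefore converges to the first correct grammar on the list. ∎

## 6 Conclusion and remarks

### 6.1 The order in each fragment

The preceding propositions, with their mirror images, give the following result.

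**Theorem.** *Consider a fragment of $\mathrm L$ or $\mathrm L_\emptyset$ whose connectives include a division.*

1. *If it allows empty sequences or has both divisions, then it has a universal interval. So do $\mathrm{NL}$, free pregroups on six generators, $\mathrm{BCI}$ and $\mathrm{MLL}$.*
2. *All its intervals are finite up to interderivability if and only if it is $\mathrm L(/)$ or $\mathrm L(\backslash)$.*
3. *A poset embeds in $\mathrm L(/)$ if and only if it is countable and has finite intervals. The same characterization holds for the types of order at most $k$ in $\mathrm L(/)$ or in $\mathrm L(\backslash,/)$, for every $k\ge3$.*

### 6.2 Further remarks

**Chains of types.** In the fragments of part 3, every chain of inequivalent types is isomorphic to a subset of $\mathbb Z$. By Proposition 8, an unlearnable class of rigid grammars in these fragments cannot have a common lower bound for the types of each word. In the fragments of part 1, every countable chain occurs, even between two fixed types.

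**Open questions.** We have not determined which posets embed in $\mathrm L(/,\bullet)$. It has infinite intervals, but we conjecture that it has no dense chain. The product-free part of $\mathrm{NL}$ and the types of bounded order in $\mathrm L_\emptyset$ also remain to be classified.
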